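\documentclass{amsart}
\usepackage{amssymb, amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Z}{\mathbb{Z}}
\allowdisplaybreaks[1]

\begin{document}

\title{Permutation Inequalities of Every Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A statistic of a sample has degree $d$ if it is a polynomial of degree $d$ in the indicators of the sampled items. We compare the maximum of such a statistic over all stages of sampling without replacement with its size at the worst single stage, and we find how the best constant, taken uniformly over population sizes, grows with $d$. For second moments in Hilbert space the order is $d$. For $p$th moments in general normed spaces, with $p>1$ fixed, it is $d^2$. For tail probabilities, with the level doubled, it is $d^3$ up to logarithmic factors, both for real statistics and in general normed spaces. The inequalities extend to $U$-statistic sums of finite exchangeable sequences.
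\end{abstract}

\maketitle

\section{Introduction: A Question of Degree}

Draw the elements of $[n]=\{1,2,\ldots,n\}$ one at a time without replacement, and let $A_k$, $0\leq k\leq n$, be the set of the first $k$ elements drawn. Given $d\geq 1$, a \emph{statistic of degree at most $d$} is a function of the form
$$
f(A)=\sum_{S\subset A,\ |S|\leq d}c_S, \qquad A\subset [n],
$$
with coefficients $c_S$ in a real normed space. If element $i$ carries a number $x_i$, then the partial sum $S_k=\sum_{i\in A_k}x_i$ has degree one. So do the partial sums of the squares, and so does $k$ itself. Degrees add under multiplication, and the class includes $U$-statistic sums and subgraph counts in the random graph process. How much larger can $\max_k\|f(A_k)\|$ be than the individual variables $\|f(A_k)\|$?

In degree one, the inequality of Garsia (1970) gives an answer for second moments, and the inequality of Pruss (1998) gives one for tail probabilities. Pozdnyakov and Steele (2012) reached a particular statistic of degree two with a matrix construction of martingales. They noted that the algebra grows quickly with the degree, and they suggested weak-type inequalities as a further use for their martingales.

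Here we treat all degrees at once. For every $n$ and every $f$ of degree at most $d$, we prove that
\begin{align}
E\max_k\|f(A_k)\|^2&\leq C\,d\,\max_kE\|f(A_k)\|^2 &&\text{in Hilbert space},\label{eq:one}\\
E\max_k\|f(A_k)\|^p&\leq C_p\,d^2\max_kE\|f(A_k)\|^p &&\text{for } 1<p<\infty,\label{eq:two}\\
P\big(\max_k\|f(A_k)\|>2\lambda\big)&\leq C\,d^3\log(2d)\max_kP\big(\|f(A_k)\|>\lambda\big) &&\text{for }\lambda>0.\label{eq:three}
\end{align}
The last two bounds hold in every normed space. None of the three powers of $d$ can be lowered. For \eqref{eq:one} and \eqref{eq:three} this is shown by real statistics, and for \eqref{eq:two} by statistics with values in a space with the supremum norm.

The main result is the weak-type inequality \eqref{eq:three}. We begin with the two moment inequalities, whose proofs are short and introduce the devices that are needed later. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

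\section{Martingales of Every Degree}

Give the elements independent arrival times $U_1,\ldots,U_n$, uniform on $(0,1)$, and put
$$
Y(t)=\{i:U_i\leq t\} \quad\text{and}\quad Y(s,t]=Y(t)\setminus Y(s).
$$
We may take $A_0,A_1,\ldots,A_n$ to be the successive values of $Y$. If $T$ is an independent random time, then $Y(T)$ has the law of $A_K$, where $K$ is independent of the sample and is conditionally binomial with parameters $n$ and $T$.

Like Pozdnyakov and Steele, we will fold the sample at its center. The process $[n]\setminus Y(1-t)$ is a version of $Y$, and $A\mapsto f([n]\setminus A)$ has degree at most $d$. Thus a general bound for the maximum over $[0,1/2]$ gives one over $[1/2,1]$, with time reflected.

For $S\subset[n]$ and $t<1$, set
$$
M_S(t)=\prod_{i\in S}\frac{1(U_i\leq t)-t}{1-t}.
$$
The factors are independent martingales with mean zero and variance $t/(1-t)$, so the $M_S$ are orthogonal martingales. They were used for random graphs by Janson (1994), and Filmus and Mossel (2019) studied counterparts in discrete time. The process $Z(t)=f(Y(t))$ has the expansion
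$$
Z(t)=\sum_S g_S(t)(1-t)^{|S|}M_S(t), \quad\text{where}\quad g_S(t)=\sum_{S'\supset S}c_{S'}t^{|S'|-|S|}
$$
is a polynomial of degree at most $d-|S|$. By the product rule, $Z(t)=Z(0)+\int_0^tb(s)\,ds+N(t)$, where $N$ is a martingale and
$$
b(t)=\sum_S\Big(g_S'(t)-\frac{|S|}{1-t}\,g_S(t)\Big)(1-t)^{|S|}M_S(t).
$$

Suppose for the rest of this section that $f$ takes values in a Hilbert space. Write $v=t(1-t)$, let $\alpha(dt)=dt/(\pi\sqrt v)$ be the arcsine law, and put
$$
V=\int E\|Z(t)\|^2\,d\alpha=\sum_S\int v^{|S|}\|g_S\|^2\,d\alpha .
$$
The Jacobi operator $g\mapsto -v^{1/2-j}(v^{j+1/2}g')'$ is symmetric for the measure $v^jd\alpha$, and its eigenvalue on the orthogonal polynomial of degree $i$ is $i(i+2j)$. Hence $\int v^{j+1}\|g'\|^2d\alpha\leq d^2\int v^j\|g\|^2d\alpha$ when $g$ has degree at most $d-j$. Since $t/(1-t)\leq3$ on $[0,3/4]$, orthogonality gives $\int_0^{3/4}vE\|b\|^2d\alpha\leq 8d^2V$. Cauchy's inequality then gives
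\begin{equation}\label{eq:drift}
\int_0^{3/4}E\big[\|Z(t)\|\,\|b(t)\|\big]\,dt\leq \pi\sqrt8\,dV\leq 9dV .
\end{equation}

Since $\alpha[1/2,3/4]=1/6$, there is a $t_0\in[1/2,3/4]$ with $E\|Z(t_0)\|^2\leq6V$. If $J(t)$ is the sum of the squared norms of the jumps of $Z$ up to time $t$, then
$$
\|Z(t)\|^2=\|Z(0)\|^2+J(t)+2\int_0^t\langle Z(s),b(s)\rangle\,ds+2\int_0^t\langle Z(s-),dN(s)\rangle .
$$
Taking expectations and using \eqref{eq:drift}, we get $\|Z(0)\|^2+EJ(t_0)\leq24dV$. Now let $Z_*=\max_{t\leq t_0}\|Z(t)\|$. The last integral is a martingale whose quadratic variation at $t_0$ is at most $Z_*^2J(t_0)$, so the Burkholder--Davis--Gundy inequality in $L^1$ yields
$$
EZ_*^2\leq 42dV+C\,(dV\cdot EZ_*^2)^{1/2}.
$$
Thus $EZ_*^2\leq CdV$, and folding gives our first inequality.

\begin{proposition}[Garsia's Inequality in Degree $d$]\label{prop:hilbert}
If $f$ has degree at most $d$ and takes values in a Hilbert space, then
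$$
E\max_{0\leq k\leq n}\|f(A_k)\|^2\leq Cd\int_0^1E\|f(Y(t))\|^2\,\alpha(dt).
$$
\end{proposition}

This implies \eqref{eq:one}. For $d=1$ and $\sum x_i=0$ it is Garsia's bound $E\max_kS_k^2\leq C\sum x_i^2$.

To see that the order $d$ is needed, take $n=d\geq2$, so that every set function has degree at most $d$. For $1\leq k<n$, choose independently a uniform random family of $\lceil\binom nk/n\rceil$ sets of size $k$, and let $f$ be the indicator of the chosen sets. Then $Ef(A_k)^2\leq2/n$ for all $k$. On average over the choices, the sample meets a chosen set with probability at least $1-(1-1/n)^{n-1}\geq1/2$. The constant in \eqref{eq:one} is therefore at least $d/4$.

\section{Moments in a Normed Space}

A \emph{gauge of degree at most $d$} is a function $w=\max_g|g|$, where $g$ runs over a finite family of real statistics of degree at most $d$. If we choose a norming functional for each value of $f$, we see that $\|f\|$ is a gauge. The maximum of finitely many gauges is a gauge of no larger degree, a fact that will be essential in Sections \ref{sec:doubling} and \ref{sec:beginning}.

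Let $w$ be a gauge, and let $\tau$ be the first time that $w(Y(t))>4\lambda$. On $\{\tau\leq1/2\}$, choose $g$ from the family with $|g(Y(\tau))|>4\lambda$. Given the past $\F_\tau$, each remaining element arrives by time $\tau+(1-\tau)s$ independently with probability $s$. Hence
$$
q(s)=E\big[g\big(Y(\tau+(1-\tau)s)\big)\mid\F_\tau\big]
$$
is a polynomial of degree at most $d$, and $|q(0)|>4\lambda$. A.~A.~Markov's inequality says that $|q'|\leq2d^2\max|q|$ on $[0,1]$, so $|q|>2\lambda$ on an interval of length $1/(4d^2)$. By Jensen's inequality and a change of variable,
$$
\frac{\lambda}{4d^2}\leq\int_0^1(|q(s)|-\lambda)_+\,ds\leq2E\Big[\int_0^1\big(w(Y(t))-\lambda\big)_+dt\;\Big|\;\F_\tau\Big].
$$
A uniform time corresponds to a uniform index $K$, so after folding we have
$$
\lambda P\big(\max_kw(A_k)>4\lambda\big)\leq16d^2E\big(w(A_K)-\lambda\big)_+ .
$$
Integration against $p\lambda^{p-2}d\lambda$ now gives \eqref{eq:two}.

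\begin{proposition}[Moment Inequality]\label{prop:banach}
Let $f$ have degree at most $d$ and values in a normed space, and let $K$ be uniform on $\{0,\ldots,n\}$ and independent of the sample. For $1<p<\infty$,
$$
E\max_{0\leq k\leq n}\|f(A_k)\|^p\leq\frac{4^{p+2}}{p-1}\,d^2\,E\|f(A_K)\|^p .
$$
\end{proposition}

In degree one, more precise inequalities for normed spaces are due to Chobanyan (1994) and Chobanyan and Salehi (2001).

To show that $d^2$ is the right order, we use Chebyshev polynomials to approximate the indicator of a point, as in Nisan and Szegedy (1994). For $N\geq1$ and $s=\lceil2\sqrt N\rceil$, the Chebyshev polynomial $T_s$ gives us a polynomial $q_N(x)=N\{1-T_s(1-2x/N)\}/(2s^2x)$ with
\begin{equation}\label{eq:peak}
\deg q_N\leq2\sqrt N,\qquad q_N(0)=1,\qquad 0\leq q_N(x)\leq\min\Big(1,\frac1{4x}\Big)\ \text{ on }(0,N].
\end{equation}
Let $n$ be a large multiple of $4$. Split $[n]$ into four equal groups, and let $\nu(A)\in\Z^4$ count the elements of $A$ in each group. Form $\Lambda$ by keeping each possible count vector with total in $[n/3,2n/3]$ independently with probability $1/n$. With the supremum norm, set
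$$
f(A)=\big(q_n(|A\triangle B|)^5\big)_{B:\ \nu(B)\in\Lambda}.
$$
This statistic has degree at most $10\sqrt n$, and its norm is $1$ when $\nu(A)\in\Lambda$. On average over $\Lambda$, this happens for some $A_k$ with probability at least $1/4$.

The function $\psi(y)=\min(1,|y|_1^{-5})$ is summable on $\Z^4$, and we have $\|f(A)\|^p\leq\max_{y\in\Lambda}\psi(\nu(A)-y)$. If $|A|\notin[n/4,3n/4]$, this is $O(n^{-5})$. For $k\in[n/4,3n/4]$ we have
$$
E\|f(A_k)\|^p\leq\sum_{y\in\Lambda}\beta_k(y),\quad\text{where }\beta_k(y)=E\psi(\nu(A_k)-y).
$$
Here $\sum_{y\in\Z^4}\beta_k(y)\leq C$. Also $\beta_k(y)\leq Cn^{-3/2}$, since Stirling's formula gives this bound for the atoms of $\nu(A_k)$. By Bernstein's inequality, the sum over $\Lambda$ is at most $C/n$ except with probability $e^{-c\sqrt n}$. Some $\Lambda$ therefore gives both $E\max_k\|f(A_k)\|^p\geq1/5$ and $\max_kE\|f(A_k)\|^p\leq C/n$. Taking $n$ of order $d^2$ shows that the constant in \eqref{eq:two} is at least $cd^2$.

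\section{Counting Boundary Edges}\label{sec:edges}

Conditional expectations are of little use for \eqref{eq:three}, since a statistic may be enormous on an event of probability $2^{-d}$. We work instead with level sets, and we first show that their boundaries are small \emph{relative to their own size}. For $\cE\subset\{0,1\}^m$, let $e(\cE)$ be the number of edges of the cube that join $\cE$ to its complement.

\begin{lemma}\label{lem:edges}
Let $\cD\subset\cE\subset\{0,1\}^m$, let $0<\delta<1$, and let $D\geq1$ be an integer. Suppose that each $x\in\cD$ has a real polynomial $g_x$ of degree at most $D$ with $g_x(x)=1$ and $|g_x|\leq\delta$ outside $\cE$. Then
$$
e(\cE)\leq Cm\Big\{\Big(\frac D{\sqrt m}+\delta\Big)|\cE|+|\cE\setminus\cD|\Big\}.
$$
\end{lemma}

\begin{proof}
We work in $\ell^2(\{0,1\}^m)$ with its standard basis $(e_x)$. Let $V_j$ be the space of polynomials of degree at most $j$, with $V_j=\{0\}$ for $j<0$. Put $k=\lfloor(m-1)/2\rfloor$, and let $\Pi_-,\Pi,\Pi_+$ be the orthogonal projections onto $V_{k-D},V_k,V_{k+D}$. Their compressions to $\ell^2(\cE)$ are operators $T_-\leq T\leq T_+$, so their eigenvalues, in decreasing order, satisfy $0\leq t_j^-\leq t_j\leq t_j^+\leq1$.

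Expansion in Walsh functions shows that the projection onto $V_j$ has constant diagonal $2^{-m}\sum_{i\leq j}\binom mi$. It also shows that $\Pi(x,y)=2^{-m}\binom{m-1}k\geq c/\sqrt m$ for adjacent $x$ and $y$. Consequently,
\begin{equation}\label{eq:traces}
\sum_j(t_j^+-t_j^-)\leq\frac{2D}{\sqrt m}|\cE| \quad\text{and}\quad
\sum_jt_j(1-t_j)=\sum_{x\in\cE,\,y\notin\cE}\Pi(x,y)^2\geq\frac{c\,e(\cE)}m .
\end{equation}

Let $L_+\subset V_{k+D}$ be spanned by the eigenvectors of $\Pi_+1_{\cE}\Pi_+$ with eigenvalue above $1-\delta$. Define $L_-\subset V_{k-D}^\perp$ in the same way, with $I-\Pi_-$ in place of $\Pi_+$. If their dimensions are $n_+$ and $n_-$, then $t_j^+>1-\delta$ for the first $n_+$ indices and $t_j^-<\delta$ for the last $n_-$ indices. For all of these indices,
\begin{equation}\label{eq:eigen}
t_j(1-t_j)\leq\delta+t_j^+-t_j^- .
\end{equation}

It remains to show that there are few other indices. For $x\in\cD$ we have
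$$
e_x=g_x\cdot\Pi e_x+g_x\cdot(I-\Pi)e_x .
$$
The first summand lies in $V_{k+D}$. The second is orthogonal to $V_{k-D}$, because $g_xV_{k-D}\subset V_k$. Each has norm at most $\delta$ on the complement of $\cE$. Now every $\phi\in V_{k+D}$ satisfies $\|1_{\cE^c}\phi\|^2\geq\delta\operatorname{dist}(\phi,L_+)^2$, and the same holds for $V_{k-D}^\perp$ and $L_-$. Hence $\operatorname{dist}(e_x,L_++L_-)^2\leq4\delta$. The trace of the projection onto $L_++L_-$ is thus at least $(1-4\delta)|\cD|$, and so is $n_++n_-$. Therefore \eqref{eq:eigen} fails for at most $|\cE\setminus\cD|+4\delta|\cE|$ indices, and the lemma follows from \eqref{eq:traces}.
\end{proof}

For a set defined by the sign of one real polynomial of degree $D$, the bound $e(\cE)\leq CD\sqrt m\,2^m$ is the asymptotic Gotsman--Linial conjecture, which was proved by OpenAI (2026). Grebennikov (2026) gives a related bound for rational functions. Lemma \ref{lem:edges} was prompted by the first of these results, and we claim no priority for counting edges through the spaces $V_j$. Dimension counts near degree $m/2$ go back to Smolensky (1987); see also Nie and Wang (2015). The features that we need are that $|\cE|$ replaces $2^m$ and that the polynomial may change with the point.

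We now carry the lemma over to sampling by grouping the population into blocks, as Peres (2004) did for noise sensitivity. Given $\lambda>0$ and $0<\kappa\leq1$, let $\theta$ be a random level for which $\log(\theta/\lambda)$ is uniform on $[0,\kappa]$, and put $\varphi(x)=P(\theta<x)$. Then $|\varphi(x)-\varphi(y)|$ is the probability that exactly one of $x$ and $y$ exceeds $\theta$. For an interval $I$, we write $I^\omega$ for $I$ extended by $\omega$ at each end.

\begin{lemma}\label{lem:stable}
Let $w$ be a gauge of degree at most $d$. If $0<u\leq\omega$ and $I^\omega\subset[0,1]$, then
$$
\int_IE\big|\varphi(w(Y(t+u)))-\varphi(w(Y(t)))\big|\,dt\leq C\Big(\frac{d^2u}{\kappa^2\omega}\Big)^{1/6}\int_{I^\omega}P\big(w(Y(t))>\lambda\big)\,dt .
$$
\end{lemma}

\begin{proof}
First let $w$ be a gauge on $\{0,1\}^m$, let $z$ be a uniform vertex, and let $z'$ be a uniform neighbor of $z$. With $R=(\kappa\sqrt m/d)^{1/3}$, we claim that
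\begin{equation}\label{eq:cube}
E|\varphi(w(z))-\varphi(w(z'))|\leq CR^{-1}P(w(z)>\lambda).
\end{equation}
This is trivial if $R<1$. Otherwise take $\cE=\{w>\theta\}$ and $\cD=\{w>\theta e^{\kappa/R}\}$. For $x\in\cD$, choose $g$ from the defining family with $|g(x)|=w(x)$, and set $g_x=(g/g(x))^{\lceil R^2/\kappa\rceil}$. Lemma \ref{lem:edges} applies with $\delta=e^{-R}\leq1/R$ and $D/\sqrt m\leq2/R$. The average of $|\cE\setminus\cD|$ over $\theta$ is at most $|\{w>\lambda\}|/R$, so averaging gives \eqref{eq:cube}.

Now return to the given gauge, and take $m=\lfloor\omega/u\rfloor$. For fixed arrival times and $0\leq s\leq1-mu$, the function
$$
z\mapsto w\Big(Y(s)\cup\bigcup_{l:\,z_l=1}Y(s+(l-1)u,s+lu]\Big)
$$
is a gauge of degree at most $d$, since the blocks are disjoint. Apply \eqref{eq:cube} and average over the arrival times. If $\Psi$ and $\mu$ denote the left and right integrands in the lemma, exchangeability of the blocks gives
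$$
E\Psi(s+u\xi_{m-1})\leq CR^{-1}E\mu(s+u\xi_m),
$$
where $\xi_j$ is binomial with parameters $j$ and $1/2$. To finish, integrate over $s$ from $\min I-mu$ to $\max I$, and use $m\geq\omega/(2u)$.
\end{proof}

\section{A Doubling Device}\label{sec:doubling}

The errors in Lemma \ref{lem:stable} are too large to be summed over a fine grid of times. We will instead apply the lemma to the maximum over a short period, which is itself a gauge. This will show that doubling the period hardly changes the chance of a large value.

It helps to change the clock and put $X(t)=Y(1-e^{-t})$. The arrival times are now exponential, so, given the past at time $t$, the process $X(t+\cdot)$ has the law of $X(t)\cup X'(\cdot)$ for an independent copy $X'$. If $u$ is uniform on $[0,\bar u]$ and independent of $X$, with $25\bar u\leq\omega$ and $I^\omega\subset[0,3]$, then
\begin{equation}\label{eq:stableX}
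\int_IE\big|\varphi(w(X(t+u)))-\varphi(w(X(t)))\big|\,dt\leq C\Big(\frac{d^2\bar u}{\kappa^2\omega}\Big)^{1/6}\!\int_{I^\omega}\!P\big(w(X(t))>\lambda\big)\,dt .
\end{equation}
Indeed, the substitution $(t,u)\mapsto(1-e^{-t},\,e^{-t}-e^{-t-u})$ has Jacobian at least $e^{-6}$, and its second coordinate is at most $\bar u$. For each value of that coordinate we can use Lemma \ref{lem:stable} with $\omega/25$ in place of $\omega$, since $e^{-3}>1/25$.

Next, fix a family $\cE$ of subsets of $[n]$, a length $\ell>0$, and a random set $N$ independent of $X$. Put
$$
h(B)=P\big(B\cup X(s)\in\cE\text{ for some }s\leq\ell\big)\quad\text{and}\quad\rho(B)=Eh(B\cup N).
$$
Let $\Delta(t)$ be the probability that exactly one of the two paths $X$ and $X\cup N$ visits $\cE$ during $[t,t+\ell]$.

\begin{lemma}\label{lem:paths}
Let $0<\kappa<1/2$. The probability that $X$ visits $\cE$ during $[t,t+\ell]$, while $\rho(X(s))<1-2\kappa$ throughout this period, is at most $2\Delta(t)/\kappa^2$.
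\end{lemma}

\begin{proof}
Let $\tau$ and $\tau'$ be the times of the first visits of $X$ and $X\cup N$ during the period. Let $T$ be the first time in the period at which the right-continuous martingale $\Gamma(s)=P(\tau<\infty\mid\F_s)$ is at least $1-\kappa$, where $\F_s$ is the past of $X$. Each of these times is infinite if it does not occur, and $T\leq\tau$.

Adjoining $N$ to the filtration leaves $\Gamma$ unchanged and makes $\tau'$ a stopping time. On $\{\tau'<T\}$ we have $\Gamma(\tau')<1-\kappa$, so
$$
\kappa P(\tau'<T)\leq P(\tau'<\infty,\ \tau=\infty)\leq\Delta(t).
$$
The event in the lemma is contained in $G=\{T<\infty,\ \rho(X(T))<1-2\kappa\}$. Condition on $\F_T$, without $N$. On $G$, the chance that $\tau<\infty$ is at least $1-\kappa$. The chance that $X\cup N$ visits $\cE$ during $[T,t+\ell]$ is at most $\rho(X(T))<1-2\kappa$. With conditional probability at least $\kappa$, the first event occurs and the second does not. Hence
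$$
\kappa P(G)\leq P(\tau<\infty,\ \tau'=\infty)+P(\tau'<T)\leq2\Delta(t)/\kappa . \qedhere
$$
\end{proof}

For a gauge $w$ of degree at most $d$, define
$$
Q(\ell,\lambda,I)=\int_IP\Big(\max_{t\leq s\leq t+\ell}w(X(s))>\lambda\Big)dt .
$$

\begin{lemma}\label{lem:double}
Let $0<a\leq1$, $0<\kappa\leq1/300$ and $\ell=a\kappa^{22}/d^2$. If $I^{2\kappa a}\subset[0,3]$, then
$$
Q(2\ell,e^\kappa\lambda,I)\leq(1+C\kappa)\,Q(\ell,\lambda,I^{2\kappa a}).
$$
\end{lemma}

\begin{proof}
Put $\bar u=\ell/\kappa$ and $\omega=\kappa a$, and write $Q_0=Q(\ell,\lambda,I^{2\kappa a})$. Both $2\ell+\bar u$ and $\ell+\omega$ are at most $2\kappa a$. For the moment fix the level $\theta\in[\lambda,e^\kappa\lambda]$. Take $\cE=\{w>\theta\}$, and let $N$ have the law of $X(u)$ with $u$ uniform on $[0,\bar u]$. For $t\leq s\leq t+2\ell$, the Markov property gives
$$
\rho(X(s))\leq E\Big[\frac1{\bar u}\int_t^{t+2\ell+\bar u}h(X(r))\,dr\;\Big|\;\F_s\Big].
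$$
We apply Doob's weak-type inequality to this martingale, and Lemma \ref{lem:paths} to each half of the period. The probability that $X$ visits $\cE$ during $[t,t+2\ell]$ is then at most
\begin{equation}\label{eq:twoterms}
\frac1{(1-2\kappa)\bar u}\int_t^{t+2\ell+\bar u}Eh(X(r))\,dr+\frac2{\kappa^2}\{\Delta(t)+\Delta(t+\ell)\}.
\end{equation}
If we integrate over $t\in I$ and average over $\theta$, we get an upper bound for $Q(2\ell,e^\kappa\lambda,I)$. The first term of \eqref{eq:twoterms} contributes at most $Q_0(1+2\kappa)/(1-2\kappa)$.

For the second term, let $X'$ be an independent copy of $X$, and put
$$
\tilde w(B)=\max_{s\leq\ell}w(B\cup X'(s)).
$$
The average of $\Delta(t)$ over $\theta$ equals $E|\varphi(\tilde w(X(t+u)))-\varphi(\tilde w(X(t)))|$. Given $X'$, the function $\tilde w$ is a gauge of degree at most $d$, so \eqref{eq:stableX} applies to it. Moreover, $P(\tilde w(X(t))>\lambda)$ is exactly the integrand of $Q_0$. Since $d^2\bar u/(\kappa^2\omega)=\kappa^{18}$, the second term contributes at most $C\kappa^{-2}\kappa^3Q_0$.
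\end{proof}

To iterate, take $\kappa_j=2^{-j/22}/300$ and $\ell_j=a\kappa_j^{22}/d^2$. Then $\ell_{j-1}=2\ell_j$ and $\sum_{j\geq1}\kappa_j<1/8$. The total loss in the level is less than a factor of $2$, the total extension of the interval is less than $a/4$, and the product of the factors $1+C\kappa_j$ is bounded. Thus, for every $j$,
$$
Q(\ell_0,2\lambda,[a/2,2a])\leq C\,Q(\ell_j,\lambda,[a/4,9a/4]).
$$
As $j\to\infty$, the maximum on the right reduces to $w(X(t))$, because $X$ is a right-continuous step function. On the left, if $w(X(s))>2\lambda$ for one $s\in[a,2a]$, then every $t\in[s-\ell_0,s]$ contributes. Since $\ell_0=ca/d^2$, we have a weak-type inequality for one dyadic range of times.

\begin{proposition}[Dyadic Weak-Type Inequality]\label{prop:dyadic}
If $w$ is a gauge of degree at most $d$, $0<a\leq1$ and $\lambda>0$, then
$$
P\Big(\max_{a\leq t\leq2a}w(X(t))>2\lambda\Big)\leq\frac{Cd^2}a\int_{a/4}^{9a/4}P\big(w(X(t))>\lambda\big)\,dt .
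$$
\end{proposition}

\section{The Beginning of the Sample}\label{sec:beginning}

Summing Proposition \ref{prop:dyadic} over the dyadic ranges would cost a factor of order $\log n$. To avoid this, we show that a large value seen very early is likely to be seen again at a random one of $8d$ later scales.

For $W\subset[n]$, let $W_s$ be the random subset that keeps each element independently with probability $s$. For a real statistic $h$ that is homogeneous of degree $j$, so that $c_S=0$ unless $|S|=j$, put
$$
H_h(W)=\big(Eh(W_{1/2})^2\big)^{1/2}.
$$
With $\gamma_S=\sum_{S\subset S'\subset W}c_{S'}$, expansion in centered indicators gives
\begin{equation}\label{eq:thin}
Eh(W_s)^2=\sum_{S\subset W,\,|S|\leq j}s^{2j-|S|}(1-s)^{|S|}\gamma_S^2\leq s^j\sum_S\gamma_S^2=(4s)^jH_h(W)^2 .
\end{equation}

We also need a consequence of hypercontractivity. Consider independent Bernoulli variables with a common mean in $[1/4,1/2]$, and let $T_\eta$ multiply the degree $i$ part of the orthogonal expansion by $\eta^i$. The General Hypercontractivity Theorem in O'Donnell (2014, Chapter 10) gives
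$$
\|T_\eta F\|_q\leq\|F\|_2\quad\text{and}\quad\|T_\eta F\|_2\leq\|F\|_{q/(q-1)}\qquad\text{for }q>2,\ 0\leq\eta\leq\frac1{2\sqrt{q-1}}.
$$
If $G$ has degree at most $d$, the first bound gives $\|G\|_4\leq4^d\|G\|_2$. H\"older's inequality then gives $\|G^2\|_s\leq16^{2d(s-1)}\|G\|_2^2$ for $1\leq s\leq2$. Suppose that $x$ and $x'$ are two such Bernoulli vectors, and that the pairs $(x_i,x_i')$ are independent with common correlation $\eta$. By the second bound, or by contraction in $L^2$ when $|\eta|\geq1/4$,
\begin{equation}\label{eq:hyper}
E\,G(x)^2G(x')^2\leq\big\|T_{\sqrt{|\eta|}}\,G^2\big\|_2^2\leq\|G^2\|_{\min(2,\,1+4|\eta|)}^2\leq e^{Cd|\eta|}\|G\|_2^4 .
\end{equation}

\begin{lemma}\label{lem:top}
Let $g$ be a real statistic of degree at most $j$, where $1\leq j\leq d$, and let $h$ be its homogeneous part of degree $j$. If $0<2v\leq a\leq1/4$, and $t$ is uniform on $[a,2a]$ and independent of $Y$, then
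$$
P\big(|g(Y(t))|\leq2,\ H_h(Y(v))>6(4d)^j\big)\leq Cd^4(v/a)^{1/6}.
$$
\end{lemma}

\begin{proof}
Put $L=4d^3$ and $u=v/L$. Split $W=Y(v)$ into the blocks $B_l=Y((l-1)u,lu]$, and for $0\leq i\leq L$ set
$$
R_i=Y(iu,t]\quad\text{and}\quad w_i(R)=\max_{J\subset[i]}\Big|g\Big(R\cup\bigcup_{l\in J}B_l\Big)\Big| .
$$
Then $w_0(R_0)=|g(Y(t))|$ and $w_{i+1}(R_{i+1})=\max\{w_i(R_i),w_i(R_{i+1})\}$. If $w_0(R_0)\leq2$ and $w_L(R_L)>4$, then for some $i<L$ we have
\begin{equation}\label{eq:step}
w_i(R_i)\leq2^{1+i/L}\quad\text{and}\quad w_i(R_{i+1})>2^{1+(i+1)/L}.
\end{equation}
Given $B_1,\ldots,B_i$, the gauge $w_i$ is fixed. The pair $R_{i+1}\subset R_i$ has the law of the samples from the remaining population at times $t-(i+1)u$ and $t-iu$, on a clock of total length $1-iu\geq7/8$. We apply Lemma \ref{lem:stable} with $I=[a/2,2a]$, $\omega=a/2$ and $\kappa=(\log2)/L$, after dividing all times by $1-iu$. It shows that \eqref{eq:step} has probability at most $C(d^2Lv/a)^{1/6}$. Summing over $i$ gives
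\begin{equation}\label{eq:blockmax}
P\big(|g(Y(t))|\leq2,\ w_L(R_L)>4\big)\leq Cd^4(v/a)^{1/6}.
\end{equation}

Now condition on $t$, $W$ and $R_L$, which determine the event in the lemma. The elements of $W$ are still assigned to blocks independently and uniformly. By \eqref{eq:blockmax}, it suffices to show that $w_L(R_L)>4$ with conditional probability at least $c$ whenever $H_h(W)>6(4d)^j$.

Put $G(B)=g(R_L\cup B)$ for $B\subset W$. The polynomial $s\mapsto EG(B_s)$ has degree at most $j$, and its coefficient of $s^j$ is $h(B)$. Taking the $j$th difference with step $1/(2d)$, we find
$$
|h(B)|\leq(2d)^j\sum_{i=0}^j\binom ji\big|EG(B_{(d+i)/2d})\big| .
$$
Substitute $B=W_{1/2}$ and use the inequalities of Minkowski and Jensen. This produces an integer $b\in[d,2d]$ for which $\sigma^2=EG(W_{b/4d})^2>36$.

Relabel the blocks by pairs $(l,y)\in[d^2]\times\Z_{4d}$. For $z\in\Z_{4d}^{d^2}$, let $W(z)$ be the union of the blocks with $y+z_l\in\{1,\ldots,b\}$. Each $W(z)$ has the law of $W_{b/4d}$, so the average $\Xi$ of $G(W(z))^2$ over $z$ has mean $\sigma^2$.

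For fixed $z$ and $z'$, the pairs of membership indicators for $W(z)$ and $W(z')$ are independent across elements and have a common correlation $\eta(z,z')$. When $z$ and $z'$ are independent and uniform, this correlation is an average of $d^2$ independent centered variables in $[-1,1]$, one for each $l$. Hoeffding's lemma thus bounds the average of $e^{Cd|\eta(z,z')|}$ by an absolute constant, and \eqref{eq:hyper} gives $E\Xi^2\leq C\sigma^4$. By the Paley--Zygmund inequality, $\Xi>\sigma^2/2>16$ with probability at least $c$. On this event $w_L(R_L)>4$.
\end{proof}

Fix $\beta=C_0d^{30}$, where $C_0$ is a sufficiently large absolute constant, and put $a_i=\beta^{-i}$. Let $t_i$ be uniform on $[a_i,2a_i]$ and independent of $Y$.

\begin{lemma}\label{lem:scales}
If $g$ is a real statistic of degree at most $d$ and $|g(\emptyset)|>2$, then
$$
\frac1{8d}\sum_{i=1}^{8d}P\big(|g(Y(t_i))|>1\big)\geq\frac12 .
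$$
\end{lemma}

\begin{proof}
Write $g=h_0+\cdots+h_d$ in homogeneous parts, and put $g_j=h_0+\cdots+h_j$. For $j\geq1$, let $i_j$ be the least $i\geq1$ with $H_{h_j}(Y(a_i))\leq6(4d)^j$.

If $i'<i$, then, given $t_i$ and $Y(a_1),\ldots,Y(a_{i'})$, the set $Y(t_i)$ keeps each element of $Y(a_{i'})$ independently with probability $t_i/a_{i'}\leq2/\beta$. We use this on $\{i_j=i'\}$, together with \eqref{eq:thin} and Chebyshev's inequality, to get
$$
P\big(|h_j(Y(t_i))|>1/d,\ i>i_j\big)\leq36d^2(128d^2/\beta)^j\leq\frac1{100d}.
$$
On the other side of $i_j$, Lemma \ref{lem:top} with $a=a_i$ and $v=a_{i+1}$ gives
$$
P\big(|g_j(Y(t_i))|\leq2,\ i<i_j-1\big)\leq Cd^4\beta^{-1/6}\leq\frac1{100d}.
$$

Choose $i$ uniformly from $[8d]$. At most $2d$ indices have the form $i_j$ or $i_j-1$. Hence, with probability at least $1-1/4-1/50$, every $j\geq1$ satisfies $|h_j|\leq1/d$ or $|g_j|>2$ at the set $Y(t_i)$. Take the largest $j\geq0$ with $|g_j|>2$; there is one, since $g_0=g(\emptyset)$. The higher parts contribute at most $1$, so $|g|>1$.
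\end{proof}

The plan of passing through many scales and handling one degree at a time comes from work on probabilistic polynomials by Meka, Nguyen and Vu (2016) and Harsha and Srinivasan (2019). In Gaussian space, comparisons between a value of a polynomial and its local $L^2$ norm, like the one behind Lemma \ref{lem:top}, appear in Kelley and Meka (2022).

\section{A Weak-Type Permutation Inequality}

We can now assemble the pieces. Let $w$ be a gauge of degree at most $d$, put $\mu(t)=P(w(Y(t))>\lambda)$, and let $\tau$ be the first time that $w(Y(t))>2\lambda$.

On $\{\tau\leq a_{8d}\}$, choose $g$ from the defining family with $|g(Y(\tau))|>2\lambda$. Given $\F_\tau$, apply Lemma \ref{lem:scales} to the statistic $B\mapsto g(Y(\tau)\cup B)/\lambda$ on the remaining population. The time $t_i$ corresponds to $\tau+(1-\tau)t_i$ on the original clock. This lies in $[a_i,3a_i]$ and has conditional density at most $2/a_i$, so
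$$
\frac12P(\tau\leq a_{8d})\leq\frac1{8d}\sum_{i=1}^{8d}\frac2{a_i}\int_{a_i}^{3a_i}\mu(t)\,dt .
$$
On the clock of $X$, the times from $a_{8d}$ to $1/2$ lie in $[a_{8d},1]$. This interval is covered by $O(d\log 2d)$ dyadic ranges, and Proposition \ref{prop:dyadic} applies to each. After adding the bounds and folding, we have
$$
P\big(\max_kw(A_k)>2\lambda\big)\leq\int_0^1\mu(t)\,\gamma(dt),
$$
where the measure $\gamma$ depends only on $d$ and has mass at most $Cd^3\log(2d)$. Normalizing $\gamma$ gives a random time, and hence a random index. This proves the main result.

\begin{theorem}[Weak-Type Inequality in Degree $d$]\label{thm:weak}
For all $n$ and $d\geq1$ there is a random index $K\in\{0,\ldots,n\}$, independent of the sample and with a law that depends only on $n$ and $d$, such that
$$
P\Big(\max_{0\leq k\leq n}\|f(A_k)\|>2\lambda\Big)\leq Cd^3\log(2d)\,P\big(\|f(A_K)\|>\lambda\big)
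$$
for every $\lambda>0$ and every statistic $f$ of degree at most $d$ with values in a normed space.
\end{theorem}

The factor $2$ can be replaced by $1+\varepsilon$ if $d$ is replaced by $d\lceil1/\varepsilon\rceil$, since $w^r$ is a gauge of degree at most $dr$. Also, because $K$ does not depend on $\lambda$, the theorem can be integrated. It gives
$$
E\,\Phi\big(\tfrac12\max_k\|f(A_k)\|\big)\leq Cd^3\log(2d)\,E\,\Phi\big(\|f(A_K)\|\big)
$$
for every continuous nondecreasing $\Phi$ with $\Phi(0)=0$. This includes the powers $0<p\leq1$ that Proposition \ref{prop:banach} omits.

Because $K$ does not depend on $f$, we can average over populations as well. Let $\xi_1,\ldots,\xi_n$ be exchangeable, let the $h_j$ be symmetric measurable kernels with values in a separable normed space, and let $q_j$ be a real polynomial of degree at most $d-j$. Put
$$
Z_k=\sum_{j=0}^dq_j(k)\sum_{1\leq i_1<\cdots<i_j\leq k}h_j(\xi_{i_1},\ldots,\xi_{i_j}).
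$$
An independent random permutation of the $\xi_i$ does not change the law of this process. Given the $\xi_i$, it turns $Z_k$ into $f(A_k)$ for a statistic of degree at most $d$.

\begin{proposition}[Exchangeable Sequences]
The inequalities of Theorem \ref{thm:weak} and Proposition \ref{prop:banach} hold with $Z_k$ in place of $f(A_k)$. So does \eqref{eq:one} when the kernels take values in a Hilbert space.
\end{proposition}

The weak-type bound needs no integrability, centering or degeneracy of the kernels.

For partial sums, Pruss (1998) bounded the tail of the maximum by the tail of the single sum at the middle of the sample; see also Levental (2001) and Chobanyan and Salehi (2001). We do not improve those results in degree one. In higher degree, maximal inequalities for independent observations have been obtained from martingale arguments, as in Giraudo (2024), and the standard tool for comparing tails is the decoupling theorem of de la Pe\~na and Montgomery-Smith (1995). Its constants have the form $d^{O(d)}$. O'Donnell and Zhao (2016) obtained polynomial constants for a partial decoupling of Gaussian polynomials, but their tail bound for binary variables still loses $d^{O(d)}$ in probability. We know of no earlier inequality like \eqref{eq:three} with a constant polynomial in the degree.

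\section{A Three-Dimensional Walk and the Third Power}

Our proof pays $d^2$ for each of about $d$ dyadic ranges. Both factors are needed, even for real statistics.

\begin{proposition}\label{prop:lower}
For every sufficiently large $d$ there are an $n$ and a real statistic $f$ of degree at most $d$ such that
$$
P\big(\max_k|f(A_k)|>1/2\big)\geq c\quad\text{and}\quad\max_kP\big(|f(A_k)|>1/4\big)\leq C\,\frac{\log^7d}{d^3}.
$$
\end{proposition}

\begin{proof}
Let $R$ be a large integer, and put $r=\lceil100\log R\rceil$, $m=20rR^2$ and $x=(R,0,0)$. Each $j$ with $R<j\leq2R$ receives its own part of the population. This part contains six classes of $m2^j$ elements, which carry the six unit vectors of $\Z^3$. We let $S_j(A)$ be the sum of the vectors carried by the members of $A$ in these classes. The part also contains further disjoint sets $B_{j,l,i}$ of size $2^l$, for $0\leq l\leq j$ and $1\leq i\leq r$. With $q_N$ as in \eqref{eq:peak}, set
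$$
g_j(A)=\prod_{l,i}\big(1-|A\cap B_{j,l,i}|\big),\qquad f_j(A)=g_j(A)\,q_{64mr}\big(|S_j(A)-x|^2\big)^{4r},
$$
and let $f=\sum_jf_j$. The degree of $f$ is $O(R\log^2R)$. The factor $g_j$ switches $f_j$ off after time $2^{-j}$. It is a form of the polynomial of Beigel, Reingold and Spielman (1991) and Tarui (1993).

First fix $t$ and $j$. If $t>2^{-j}$, choose $l\leq j$ with $1/2<t2^l\leq1$. Each $B_{j,l,i}$ meets $Y(t)$ in exactly one point with probability at least $1/6$, so $g_j(Y(t))=0$ except with probability $(5/6)^r$. If $t\leq2^{-j}$, then $E|g_j(Y(t))|\leq e^{2r}$, so $|g_j(Y(t))|\leq e^{3r}$ except with probability $e^{-r}$. In this case Bernstein's inequality also gives $|S_j(Y(t))-x|^2\leq64mr$ except with probability $12e^{-r}$. Thus, outside an event of probability $O(R^{-10})$,
\begin{equation}\label{eq:quiet}
|f_j(Y(t))|\leq e^{-r}\quad\text{unless}\quad t\leq2^{-j}\ \text{ and }\ S_j(Y(t))=x .
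\end{equation}

Let $\zeta$ be the walk on $\Z^3$ that jumps at rate one in each of the six directions. By Poisson approximation, the process $S_j(Y(2^{-j}s/m))$, $0\leq s\leq m$, can be coupled to agree with $\zeta$ except with probability $6m2^{-j}$. We use the standard estimates
$$
\sup_sP(\zeta(s)=x)\leq CR^{-3}\quad\text{and}\quad P(\zeta\text{ visits }x\text{ by time }R^2)\geq c/R .
$$
The first holds because a coordinate of $\zeta(s)$ equals $0$ with probability at most $Cs^{-1/2}$ and, by unimodality and Chebyshev's inequality, equals $R$ with probability at most $CsR^{-3}$. For the second, the local limit theorem gives an expected occupation time of at least $c/R$, and by transience the expected occupation time after a visit is bounded.

For a given $t$, only $O(\log R)$ of the numbers $s=m2^jt$ lie in $[1,m]$, and $P(\zeta(s)=x)=O(R^{-10})$ when $s<1$. It follows from \eqref{eq:quiet} that
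\begin{equation}\label{eq:fixedtime}
\sup_tP\Big(\sum_j|f_j(Y(t))|>1/4\Big)\leq CR^{-3}\log R .
\end{equation}

Now let $\Omega_j$ be the event that, by time $2^{-j}/(20r)$, the process $S_j$ has visited $x$ and no element of any $B_{j,l,i}$ has arrived. The second requirement is independent of the first and has probability at least $9/10$, so $P(\Omega_j)\geq c/R$. The $R$ events $\Omega_j$ are independent, so their union has probability at least $c$.

On $\Omega_j$ we have $f_j=1$ at the time of the first visit. This time is independent of the other parts of the population. By \eqref{eq:fixedtime}, the chance that $|f-f_j|>1/4$ at this time, for some $j$, is $O(R^{-2}\log R)$. Hence $\max_t|f(Y(t))|\geq3/4$ with probability at least $c$.

Finally, add elements on which $f$ does not depend. As $n\to\infty$, the total variation distance between the traces of $A_k$ and $Y(k/n)$ on the original population tends to zero uniformly in $k$. So \eqref{eq:fixedtime} passes to the $A_k$, and we take $R=\lfloor cd/\log^2d\rfloor$.
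\end{proof}

\section{Observations and Open Questions}

A real statistic of degree $d$ has a maximal second moment inequality with a constant of order $d$, but its weak-type constant can be almost $d^3$. The last example shows how the gap arises. A polynomial can vanish with high probability through nearly $d$ dyadic ranges by taking very large values on rare events, and tail probabilities at a fixed level do not register the size of those values.

Several questions remain. Theorem \ref{thm:weak} and Proposition \ref{prop:lower} leave a logarithmic gap, and we do not know if the best weak-type constant has order exactly $d^3$. We have not determined the order of the best constant for first moments, or for $p$th moments of real statistics with general $p$. Finally, our statistics depend only on the set of items drawn. Garsia's weighted inequality and the serial martingale of Pozdnyakov and Steele involve the order of the draws as well, and it would be interesting to find a class of such statistics whose weak-type constants are still polynomial in the degree.

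\end{document}
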